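# Censored pairwise likelihood for max-stable processes: a direct proof of the Huser–Davison theorem

Claude

*Autonomous unpublished manuscript*

### Abstract

Max-stable models for space-time extremes can be fitted by maximizing a pairwise likelihood censored at a fixed positive threshold. The theorem of Huser and Davison (2012) concerns a stationary max-stable process observed at finitely many stations. It states that the estimator is asymptotically normal if the parameter is identifiable, the score has $2+\delta$ moments, and the series at each station is $\alpha$-mixing at a matching rate. This paper gives a direct proof, under the usual likelihood regularity conditions, which the original leaves implicit. Deleting the finitely many storms that determine one score contribution makes the remaining sum exactly independent of it, and normality then follows from the ergodic theorem. No central limit theorem is quoted, and no blocking, truncation or martingale approximation is needed. The proof also closes a gap in the original argument, which needs the stations to mix jointly.

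**Keywords:** Composite likelihood; Ergodic theorem; Extremal coefficient; Max-stable process; Poisson process; Stein's method.

## 1 Introduction

Max-stable processes are usually fitted through their bivariate margins, because their higher-dimensional densities are hard to compute (Padoan *et al.*, 2010). Huser and Davison (2012) apply this idea to threshold exceedances of a space-time process recorded at a fixed set of stations. Their Theorem 1 gives a normal limit for the estimator as the record lengthens, under moment, mixing and identifiability conditions.

The difficult step is the normality of the score, and the existing arguments known to us all take it from the general theory of mixing. Huser and Davison quote the central limit theorem of Ibragimov (1962), in the form of Bradley (2007, Theorem 10.7). For uncensored Brown–Resnick likelihoods, Davis *et al.* (2013) and Buhl and Klüppelberg (2016) combine the mixing bounds of Dombry and Eyi-Minko (2012) with the theorem of Bolthausen (1982). Koch *et al.* (2018) take the same route for spatial integrals. The standard proofs of these central limit theorems start from a covariance inequality for mixing variables. They continue by truncation and blocking, by truncation and a fourth-order covariance estimate, or by martingale approximation (Gordin, 1969).

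For a censored likelihood, all of this can be avoided. A max-stable process is the maximum of a Poisson collection of storms, and the score contribution at a given time depends only on the storms that exceed the threshold near that time. If these are deleted, what remains is independent of that contribution. One first-moment bound on the effect of the deletion then gives the differential equation of the normal characteristic function. Beyond elementary probability, we use only the Poisson representation and the ergodic theorem.

The argument also repairs the original one. Huser and Davison assume mixing at each station separately, and infer that the score, which involves all the stations, mixes at the same rate. Mixing rates do not in general pass from single stations to several, even for max-stable processes. Our proof uses only the stated stationwise condition.

Several of the ideas have earlier sources. The differential equation is the form of Stein's (1972) method used by Tikhomirov (1980) and Bolthausen (1982), and deletion is a standard way to build a Stein coupling (Chen and Röllin, 2010). The closest construction for max-stable processes is that of Dombry and Eyi-Minko (2012), who resample the storms that do not attain the maximum in order to bound mixing coefficients. The ergodic theorem plays a role like ours in the central limit theorems of Dedecker (1998) and Penrose (2001), and the consistency argument is Wald's (1949).

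Section 2 describes the storms that survive censoring, Section 3 states the theorem, and Section 4 discusses its scope. The proof is in Appendix A, and Appendix B gives an example separating stationwise from joint mixing.

## 2 Storms above a threshold

### 2.1 Poisson representation

Let $Z(s,t)$, for $s=1,\ldots,S$ and $t\in\mathbb Z$, be max-stable with unit Fréchet margins and stationary in $t$. Two-sided time is no restriction, by Kolmogorov's extension theorem. Since the index set is countable, the representation of de Haan (1984) allows us to take
$$
Z(x)=\sup_{\varphi\in\Pi}\varphi(x),\qquad x=(s,t),
$$
where $\Pi$ is a Poisson process of non-negative, non-zero functions, called storms. We write $\Pi(A)$ for the number of storms in a set $A$. The intensity $\mu$ of $\Pi$ satisfies
$$
\Pr\{Z(x)\le z_x,\ x\in\mathcal D\}=\exp\left[-\mu\{\varphi:\varphi(x)>z_x\text{ for some }x\in\mathcal D\}\right] \tag{1}
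$$
for finite $\mathcal D$ and $z_x>0$. By inclusion–exclusion, (1) determines the masses of the sets $\{\varphi(x)>z_x\text{ for all }x\in\mathcal D\}$, and hence determines $\mu$. Thus $\mu$ and the law of $\Pi$ are invariant under time shifts.

Fix a threshold $u>0$ and a largest lag $L$. Let $j=(s,h)$ range over the $d=S(L+1)$ elements of $\{1,\ldots,S\}\times\{0,\ldots,L\}$, and put
$$
Y_t=\big(\max\{u,Z(s,t+h)\}\big)_j,\qquad A_t^j=\{\varphi:\varphi(s,t+h)>u\},\qquad A_t=\bigcup_jA_t^j .
$$
Then $\mu(A_t^j)=1/u$ and $\mu(A_t)\le d/u$. The censored vector $Y_t$ *depends only on the storms in the non-random set* $A_t$.

### 2.2 Temporal mixing

Huser and Davison call $Z$ temporally $\alpha$-mixing with coefficients $\alpha(n)$ when the time series at each single site has strong mixing coefficients at most $\alpha(n)$, with $\alpha(n)\to0$. We need one consequence of this. Let $\chi_j(n)=\mu(A_0^j\cap A_n^j)$, so that $\chi_j(-n)=\chi_j(n)\le1/u$. For $n\ge1$, equation (1) gives
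$$
\alpha(n)\ge\Pr\{Z(s,0)\le u,\,Z(s,n)\le u\}-e^{-2/u}=e^{-2/u}\{e^{\chi_j(n)}-1\}\ge e^{-2/u}\chi_j(n).
$$
With $r=\delta/(2+\delta)$, the condition $\sum_n\alpha(n)^r<\infty$ therefore implies that
$$
\sum_j\sum_{n\in\mathbb Z}\chi_j(n)^r<\infty . \tag{2}
$$

## 3 Inference

### 3.1 Censored pairwise likelihood

Let $\mathcal K$ be a finite set of non-negative lags with maximum $L$. The pairs used for inference are indexed by $c=(s_1,s_2,h)$, where $h\in\mathcal K$ and $s_1<s_2$ if $h=0$. Consider a max-stable model with parameter $\theta\in\Theta\subset\mathbb R^p$, under which these pairs have densities. Let $\ell_{c,t}(\theta)$ be the log density of
$$
\big(\max\{u,Z(s_1,t)\},\ \max\{u,Z(s_2,t+h)\}\big),
$$
evaluated at the data. The dominating measure in each coordinate is a unit mass at $u$ plus Lebesgue measure on $(u,\infty)$. This is the contribution $\log p_u$ of Huser and Davison, and it is a function of $Y_t$. For data at times $1,\ldots,T$, the estimator $\hat\theta$ is a measurable maximizer over $\Theta$ of
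$$
l(\theta)=\sum_c\sum_{t=1}^{T-h}\ell_{c,t}(\theta).
$$

The true value $\theta_0$ is identifiable from the bivariate densities if every $\theta\ne\theta_0$ gives a different law to at least one of these pairs. Censoring preserves this property. Indeed, the censored law determines the bivariate exponent function on $[u,\infty)^2$, and hence everywhere by homogeneity.

### 3.2 Asymptotics

With expectations taken under $\theta_0$, write
$$
U_t=\sum_c\nabla\ell_{c,t}(\theta_0),\qquad J=-\sum_c\mathrm E\{\nabla^2\ell_{c,1}(\theta_0)\},\qquad K_T=T^{-1}\operatorname{var}\Big(\sum_{t=1}^TU_t\Big).
$$
The original statement lists no regularity conditions. Its proof, however, sets the score to zero at $\hat\theta$, treats $\hat\theta$ as close to $\theta_0$, discards a Taylor remainder, and inverts the limiting matrices. We make the usual conditions for these steps explicit.

**(R1)** The set $\Theta$ contains a closed ball $B$ about $\theta_0$ on which each $\ell_{c,1}$ is twice continuously differentiable, with first and second derivatives dominated by an integrable variable. The matrix $J$ and the limit $K$ in (3) below are non-singular.

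**(R2)** With probability tending to one, $\hat\theta$ lies in a fixed compact set $C\subset\Theta$ containing $\theta_0$. On $C$, each $\ell_{c,1}(\theta)-\ell_{c,1}(\theta_0)$ is continuous and dominated by an integrable variable.

**Theorem 1.** *Let $Z$ be a stationary max-stable process as in Section 2, temporally $\alpha$-mixing with coefficients $\alpha(n)$. Suppose that, for some $\delta>0$,*
$$
\mathrm E\|U_1\|^{2+\delta}<\infty,\qquad\sum_{n\ge1}\alpha(n)^{\delta/(2+\delta)}<\infty .
$$
*If $\theta_0$ is identifiable from the bivariate densities and (R1) and (R2) hold, then as $T\to\infty$,*
$$
K_T\to K=\mathrm E(U_1U_1^\top)+\sum_{t=1}^\infty\mathrm E\big(U_1U_{t+1}^\top+U_{t+1}U_1^\top\big), \tag{3}
$$
*where the series converges absolutely, and*
$$
T^{1/2}K_T^{-1/2}J(\hat\theta-\theta_0)\xrightarrow{D}\mathcal N(0,I_p). \tag{4}
$$
*The conclusions remain true if the mixing assumptions are replaced by (2).*

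Some regularity is unavoidable. If $J$ is singular, the left side of (4) lies in a hyperplane. If $\theta_0$ is an endpoint of an interval $\Theta$, it has only one sign. In either case (4) fails.

Given (R1), condition (R2) costs no generality, because it follows from the conclusion. Indeed, (4) makes $\hat\theta$ consistent, and (R2) then holds with $C=B$. When $\Theta$ is compact and the log likelihood ratios are continuous and dominated on it, one may take $C=\Theta$, and nothing about the location of $\hat\theta$ need be known in advance.

## 4 Discussion

The proof replaces the central limit theory of mixing sequences by two short lemmas. The first bounds the number of storms shared by two time windows, using the Hölder and Cauchy–Schwarz inequalities. The second turns this bound into normality. Since deletion gives exact independence, there is no mixing error to control and no block length or truncation level to choose.

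Mixing enters only through (2), and $2-u\chi_j(n)$ is the extremal coefficient of $Z(s,0)$ and $Z(s,n)$. The dependence condition can therefore be checked from the temporal extremal coefficients at single stations, which are explicit for the common models.

The simplification is specific to the setting of the theorem. It needs the Poisson structure of an exactly max-stable process, and it needs $\mu(A_t)<\infty$, which holds because the threshold is positive and the stations and lags are finite in number. It does not prove Ibragimov's theorem for general mixing sequences.

## Appendix

## A Proof of Theorem 1

By Section 2.2 it is enough to assume (2), and we do so throughout.

### A.1 Shared storms

**Lemma 2.** *If $G_t=g(Y_t)\ge0$ and $\mathrm E(G_0^{2+\delta})<\infty$, then*
$$
\sum_{t\in\mathbb Z}\mathrm E\{G_0G_t\,\Pi(A_0\cap A_t)\}<\infty .
$$

*Proof.* A Poisson variable $N$ with mean $\chi\le1/u$ satisfies $\mathrm E(N^{1/r})\le\sum_{n\ge1}n^{1/r}\chi^n/n!$, which is at most a constant times $\chi$. Hölder's inequality with exponents $2+\delta$, $2+\delta$ and $1/r$ therefore gives a constant $\kappa$ such that
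$$
\mathrm E\{G_kG_t\,\Pi(A_k^j\cap A_t^j)\}\le\kappa\,\chi_j(t-k)^r
$$
for all $j$, $k$ and $t$. For each storm $\varphi$, the Cauchy–Schwarz inequality gives
$$
\Big(\sum_{t=1}^TG_t\,I\{\varphi\in A_t\}\Big)^2\le d\sum_j\Big(\sum_{t=1}^TG_t\,I\{\varphi\in A_t^j\}\Big)^2 .
$$
Expand the squares, sum over $\varphi\in\Pi$, take expectations and divide by $T$. By stationarity,
$$
\sum_{|t|<T}\Big(1-\frac{|t|}T\Big)\mathrm E\{G_0G_t\,\Pi(A_0\cap A_t)\}\le d\kappa\sum_j\sum_{n\in\mathbb Z}\chi_j(n)^r .
$$
The right side is finite by (2), and monotone convergence completes the proof. $\square$

The lemma also supplies the ergodicity we need; for general criteria see Stoev (2008) and Kabluchko and Schlather (2010). Taking $G_t=1$ shows that, almost surely, each storm belongs to only finitely many of the $A_t$. Each storm in $\bigcup_tA_t$ thus lies in exactly one of the sets $A_k\setminus\bigcup_{t<k}A_t$, $k\in\mathbb Z$. These sets are disjoint time shifts of one another, so their contents, shifted back by $k$, form an independent and identically distributed sequence. Hence any sequence obtained by applying a fixed measurable function to the successive time shifts of the storms in $\bigcup_tA_t$ is stationary and ergodic.

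### A.2 Deletion of storms

**Lemma 3.** *Let $X_t=f(Y_t)$ be real, with mean zero and $\mathrm E|X_0|^{2+\delta}<\infty$. Then $\sigma^2=\sum_{t\in\mathbb Z}\mathrm E(X_0X_t)$ converges absolutely, and*
$$
W_T=T^{-1/2}\sum_{t=1}^TX_t\xrightarrow{D}\mathcal N(0,\sigma^2).
$$

*Proof.* Let $X_t^{(k)}$ be the value of $X_t$ recomputed after all storms in $A_k$ have been deleted. Then $X_t^{(k)}=X_t$ unless $\Pi(A_k\cap A_t)\ge1$. Since $\Pi$ is Poisson, the whole sequence $(X_t^{(k)})_{t\in\mathbb Z}$ is independent of the storms in $A_k$, and in particular of $X_k$.

We first bound the effect of the deletion. The event $\{\Pi(A_0)=0\}$ has probability at least $e^{-d/u}$, is independent of $X_t^{(0)}$, and forces $X_t^{(0)}=X_t$. Hence $\mathrm E|X_t^{(0)}|\le m$, where $m=e^{d/u}\,\mathrm E|X_0|$. Put $G_t=1+m+|X_t|$ and $b_t=\mathrm E\{G_0|X_t-X_t^{(0)}|\}$. As $X_t^{(0)}$ is independent of $G_0\,\Pi(A_0\cap A_t)$,
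$$
b_t\le\mathrm E\big\{G_0\,\Pi(A_0\cap A_t)\big(|X_t|+|X_t^{(0)}|\big)\big\}\le\mathrm E\{G_0G_t\,\Pi(A_0\cap A_t)\},
$$
so $b=\sum_tb_t$ is finite by Lemma 2. We may therefore define
$$
D_k=\sum_{t\in\mathbb Z}\big(X_t-X_t^{(k)}\big),\qquad D_{k,T}=\sum_{t=1}^T\big(X_t-X_t^{(k)}\big),
$$
and $\mathrm E|X_0D_0|\le b$. Since $\mathrm E(X_0X_t^{(0)})=0$, we have $|\mathrm E(X_0X_t)|\le b_t$ and $\mathrm E(X_0D_0)=\sigma^2$. In particular the series for $\sigma^2$ converges absolutely, and $\operatorname{var}(W_T)\to\sigma^2$.

Now let $\psi_T(\lambda)=\mathrm E(e^{i\lambda W_T})$. For fixed $\lambda$, put
$$
q_T(x)=iT^{1/2}\{1-\exp(-i\lambda T^{-1/2}x)\}.
$$
This function vanishes at zero, has Lipschitz constant $|\lambda|$, and tends to $-\lambda x$ as $T\to\infty$. The variable $W_T-T^{-1/2}D_{k,T}$ is independent of $X_k$, which has mean zero, so
$$
\begin{aligned}
\psi_T'(\lambda)&=iT^{-1/2}\sum_{k=1}^T\mathrm E\Big[X_k\Big\{e^{i\lambda W_T}-e^{i\lambda(W_T-T^{-1/2}D_{k,T})}\Big\}\Big]\\
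&=\mathrm E\Big\{e^{i\lambda W_T}\,\frac1T\sum_{k=1}^TX_k\,q_T(D_{k,T})\Big\}.
\end{aligned}
$$
Replace $D_{k,T}$ by $D_k$, then $q_T(D_k)$ by $-\lambda D_k$, and finally the average of the $X_kD_k$ by $\sigma^2$. For each lag $n$, exactly $\min(T,|n|)$ indices $k\in\{1,\ldots,T\}$ have $k+n\notin\{1,\ldots,T\}$. The three replacements therefore give
$$
\begin{aligned}
|\psi_T'(\lambda)+\lambda\sigma^2\psi_T(\lambda)|\le{}&|\lambda|\sum_{n\in\mathbb Z}\min(1,|n|/T)\,b_n+\mathrm E\big|X_0\{q_T(D_0)+\lambda D_0\}\big|\\
&+|\lambda|\,\mathrm E\Big|\frac1T\sum_{k=1}^TX_kD_k-\sigma^2\Big| .
\end{aligned}
$$
The first two terms tend to zero by dominated convergence, and the third by the $L^1$ ergodic theorem. Their sum is at most $5b|\lambda|$, so bounded convergence yields
$$
e^{\sigma^2\lambda^2/2}\psi_T(\lambda)-1=\int_0^\lambda e^{\sigma^2v^2/2}\{\psi_T'(v)+v\sigma^2\psi_T(v)\}\,dv\to0 .
$$
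The result follows from Lévy's continuity theorem. $\square$

### A.3 From the score to the estimator

The rest of the argument is classical. Suppose that $F(Y_t,\theta)$ is continuous for $\theta$ in a compact set and is dominated there by an integrable variable. Then its mean is continuous in $\theta$, and its time averages converge to that mean uniformly, almost surely. To see this, fix $\epsilon>0$ and use dominated convergence to cover the set by finitely many neighbourhoods on which the oscillation of $F$ has mean below $\epsilon$. Then apply the ergodic theorem to the supremum and infimum of $F$ over each neighbourhood.

For $\theta\in B\cup C$, let
$$
M(\theta)=\sum_c\mathrm E\{\ell_{c,1}(\theta)-\ell_{c,1}(\theta_0)\}.
$$
This is minus a sum of Kullback–Leibler divergences, so identifiability gives $M(\theta)<0=M(\theta_0)$ for $\theta\ne\theta_0$. By (R2), $T^{-1}\{l(\theta)-l(\theta_0)\}\to M(\theta)$ uniformly on $C$. On the part of $C$ outside any neighbourhood of $\theta_0$, the continuous function $M$ is bounded above by a negative constant. Since $l(\hat\theta)\ge l(\theta_0)$, it follows that $\hat\theta\to\theta_0$ in probability.

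By (R1) we may differentiate $M$ under the expectation at its interior maximum, so $\mathrm E(U_1)=\nabla M(\theta_0)=0$. Lemma 3 thus applies to $X_t=a^\top U_t$ for every $a\in\mathbb R^p$. Polarization gives (3), and the Cramér–Wold device gives $T^{-1/2}\sum_{t=1}^TU_t\xrightarrow{D}\mathcal N(0,K)$. The sum $\sum_{t=1}^TU_t$ differs from $\nabla l(\theta_0)$ by a fixed number of end terms, whose laws do not depend on $T$. Hence
$$
T^{-1/2}\nabla l(\theta_0)\xrightarrow{D}\mathcal N(0,K).
$$

With probability tending to one, $\hat\theta$ is interior to $B$. Then $\nabla l(\hat\theta)=0$, so
$$
T^{-1/2}\nabla l(\theta_0)=H_T\,T^{1/2}(\hat\theta-\theta_0),\qquad H_T=-\frac1T\int_0^1\nabla^2l\{\theta_0+v(\hat\theta-\theta_0)\}\,dv .
$$
The averaged Hessian converges uniformly on $B$ to its continuous mean, and $\hat\theta$ is consistent, so $H_T\to J$ in probability. As $J$ and $K$ are non-singular and $K_T\to K$, Slutsky's theorem gives (4). $\square$

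## B Stationwise and joint mixing

This example is not used in the proof. Let $w_k$, $k\ge2$, be proportional to $1/(k\log^2k)$ and sum to one, and let the $\varepsilon_{k,t}$ be independent unit Fréchet variables. The process
$$
Z(s,t)=\sup_{k\ge2}w_k\,\varepsilon_{k,\,t-ks},\qquad(s,t)\in\mathbb Z^2,
$$
is stationary and max-stable, with unit Fréchet margins. At each station its values are independent over time, so the stationwise condition holds with $\alpha(n)=0$ for all $n\ge1$.

For $n\ge2$, however, $Z(1,0)$ and $Z(2,n)$ share exactly one term, namely $w_n\varepsilon_{n,-n}$. Therefore
$$
\Pr\{Z(1,0)\le1,\,Z(2,n)\le1\}-e^{-2}=e^{-2}(e^{w_n}-1)\ge e^{-2}w_n .
$$
The strong mixing coefficients of the bivariate series $\{Z(1,t),Z(2,t)\}$ are thus at least $e^{-2}w_n$, and $\sum_nw_n^{\delta/(2+\delta)}=\infty$ for every $\delta>0$. This process satisfies the mixing hypothesis of Theorem 1, but the joint series fails the rate condition in Ibragimov's theorem.
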